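\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,booktabs,algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent$\boldsymbol{#1^o}.$}
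\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Primal-Dual Multiclass Classification\\ in Time Independent of the Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for $\ell_1$-regularized linear classification with $n$ examples, $d$ features and $k$ classes, under the multiclass hinge or softmax loss. Its iterations take $\wt O(n+d)$ amortized time, and its duality gap after $T$ iterations decays as $\wt O(1/T)$. The sublinear method of Babichev, Ostrovskii and Bach has rate $O(1/\sqrt T)$ and covers the hinge loss only. On an $\ell_1$-ball of radius $R$, with features of empirical $L_2$-norm at most $L$, we reach accuracy $\veps$ in time $\wt O(nd+\sqrt{nd(n+d)}\,LR/\veps)$, whatever the number of classes. The method rests on (i) variance reduction with a separate reference point for every class; (ii) sampling classes according to their current mass and past variability; (iii) lazy updates through Taylor polynomials. We also show that the dependence on $\veps$ is optimal, up to logarithms, for the number of matrix-vector products.
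\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the cost of fitting a sparse linear classifier when examples, features and classes are all numerous. The data are a nonzero matrix $X\in\R^{n\times d}$ with rows $x_i$, and a label matrix $Y\in\R^{n\times k}$, $k\ge2$, whose rows $y_i$ are standard basis vectors. For $R>0$ and $\lambda\ge0$, the task is to solve
\begin{equation}
\label{eq:erm}
\min_{U\in\cU}\ \frac1n\sum_{i=1}^n\ell(U^\top x_i,y_i)+\lambda\|U\|_1,
\qquad \cU:=\{U\in\R^{d\times k}:\|U\|_1\le R\},
\end{equation}
with $\|\cdot\|_1$ taken entrywise. The loss has the form $\ell(x,y)=\max_{v\in\Delta_k}\{(v-y)^\top x-\ff(v,y)\}$, where $\Delta_k$ denotes the probability simplex. We treat the two standard cases:
\begin{itemize}
\item the multiclass \emph{hinge loss}, for which $\ff(v,y)=v^\top y-1$;
\item the \emph{softmax loss}, for which $\ff(v,y)=\sum_l v_l\log v_l$.
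\end{itemize}
Let $\cV$ be the set of $n\times k$ matrices with rows $V_i\in\Delta_k$. Then \eqref{eq:erm} is the primal side of the saddle-point problem
\begin{equation}
\label{eq:saddle}
\min_{U\in\cU}\max_{V\in\cV}\ f(U,V):=\frac1n\tr[(V-Y)^\top XU]+\lambda\|U\|_1-\frac1n\sum_{i=1}^n\ff(V_i,y_i).
\end{equation}
We measure accuracy by $\Gap(U,V):=\max_{V'\in\cV}f(U,V')-\min_{U'\in\cU}f(U',V)$, which is at least the error of $U$ in \eqref{eq:erm}. The bounds involve three characteristics of the data:
\[
L:=\max_{j}\frac{\|X(:,j)\|_2}{\sqrt n},\qquad
M=M(X):=\frac1n\sum_{i=1}^n\|x_i\|_\infty,\qquad
N=N(X):=\nnz(X)+n+d.
\]

\citet[Theorem~3.1 and Corollary~3.1]{bob} bound the expected gap of stochastic mirror descent after $T$ iterations by $O((L+M)R\log(2dk)/\sqrt T)$, plus a term of order $1/T$ for softmax. For the hinge loss they implement an iteration in $O(n+d+k)$ arithmetic operations (a.o.'s). They ask whether sublinear iterations are possible for the softmax loss, and whether one can avoid the term $M$, which may far exceed $L$ for heavy-tailed data.

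The usual route from $1/\sqrt T$ to $1/T$ is variance reduction. It needs exact gradients from time to time, and each of these takes $k$ products with $X$ and $X^\top$. Our starting point is that most of these products are unnecessary. The bilinear term in \eqref{eq:saddle} does not couple distinct classes. In the entropic geometry, the coupling inside a class is no stronger than the mass that the iterate puts on this class, and the masses have a constant sum. So it should suffice to refresh each class at a rate proportional to its mass. Three difficulties arise.
\begin{itemize}
\item[(a)] The masses are unknown in advance, and can change greatly between two refreshes.
\item[(b)] A rarely sampled class may accumulate large noise. This has little effect on the iterates, but it can dominate the maximum that defines the gap.
\item[(c)] The stored gradients move all $(n+d)k$ variables at every iteration, at different speeds.
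\end{itemize}

\paragraph{Contributions and Outline.}
We resolve these difficulties for both losses. Put
\begin{equation}
\label{eq:K}
K:=\min\left\{M\sqrt{\frac{N}{n+d}},\ \ M+\frac{\|X\|_{\mathrm F}}{\sqrt{n+d}}\right\}.
\end{equation}
Since $M\le\sqrt n\,L$ and $M\le\|X\|_{\mathrm F}/\sqrt n\le\sqrt d\,L$, we have $M\le K\le2L\sqrt{\min(n,d)}$.
\begin{itemize}
\item In Secs.~\ref{sec:md} and~\ref{sec:sampling} we construct a method whose gap is $\wt O(KR/T)$ with high probability (Theorem~\ref{th:main}).
\item In Sec.~\ref{sec:sublinear} we implement its iterations in $\wt O(n+d)$ amortized a.o.'s. Accuracy $\veps$ then costs
\begin{equation}
\label{eq:total}
\wt O\left(\min\left\{N+\sqrt{N(n+d)}\,\frac{MR}{\veps},\ \ nd+\sqrt{nd(n+d)}\,\frac{LR}{\veps}\right\}\right)
\end{equation}
a.o.'s for any $k$ (Corollary~\ref{cor:total}). This answers the first question above. It also answers the second in terms of total running time.
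\item In Sec.~\ref{sec:lower} we show that, for bounded data and $R=1$, the number of matrix-vector products needed for the hinge loss is $\wt\Theta(1/\veps)$.
\end{itemize}
We count exact real operations, including $\exp$, $\log$ and drawing a uniform random number, at unit cost. The notation $\wt O$ hides powers of the logarithms of the dimensions, of the number of iterations, of the inverse failure probability, and of $2+1/(RM)$.

\paragraph{Related Work.}
Sublinear methods of rate $1/\sqrt T$ for matrix games and binary classification go back to \citet{gk} and \citet{chw}. Variance reduction for saddle-point problems was introduced by \citet{pb}. The closest results to ours are those of \citet{cjst19}, who solve one matrix game with bounded entries in time $\wt O(N+\sqrt{N(n+d)}/\veps)$, and of \citet{am}, who treat general composite problems. If an exact gradient costs $F$ and a stochastic step costs $I$, these methods take time $\wt O(F+\sqrt{FI}/\veps)$ on a normalized problem. Table~\ref{tab} instantiates this for \eqref{eq:saddle}. We gain a factor $k$ over their direct use, and a factor $\sqrt k$ even if they are granted lazy steps. On dense data, our bound for all $k$ classes equals theirs for a single game.

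\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Method & Time, up to logarithms\\
\midrule
Mirror Prox \citep{nem} & $n^2k/\veps$\\
\citet{bob}, softmax loss & $n^2+nk/\veps^2$\\
\citet{bob}, hinge loss & $n^2+nk+(n+k)/\veps^2$\\
\citet{cjst19}, \citet{am} & $n^2k+n^{3/2}k/\veps$\\
\quad the same, if granted steps of cost $\wt O(n)$ & $n^2k+n^{3/2}\sqrt k/\veps$\\
This paper, both losses & $n^2+n^{3/2}/\veps$\\
\bottomrule
\end{tabular}
\caption{Cost of accuracy $\veps\le1$ for dense data with $n=d$, $|X_{ij}|\le1$ and $R=1$. Fast matrix multiplication is not used.}
\label{tab}
\end{table}

\citet{dia} stores a value for each component of an operator and samples components from fixed distributions, which helps when their Lipschitz constants differ. Here all classes have the same global Lipschitz constant, and the saving comes from probabilities that follow the iterates. For a single matrix game, \citet{kos} need only $\wt O(\veps^{-2/3})$ matrix-vector products; Sec.~\ref{sec:lower} rules out such a bound for \eqref{eq:saddle} uniformly in $k$. Some regimes favor other methods. Interior-point methods, and accelerated methods for the softmax loss \citep{kat}, depend better on $\veps$ at a polynomial price in $k$. The coordinate methods of \citet{cjst20} exploit numerical sparsity, which we do not.

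We borrow several tools. The lifting to a simplex and the lazy tracking of averages follow \citet{bob}. Sampling from the difference and regularizing toward the reference point are due to \citet{cjst19}, and geometric-mean anchors to \citet{am}. Local norms are used as in \citet{chw}, and Taylor polynomials for normalizing constants as in \citet{cjst20}. What is new is the use of asynchronous classwise anchors, the sampling rule that resolves (a) and (b), and their analysis.

\section{Mirror Descent with Classwise Anchors}
\label{sec:md}

\paragraph{Preliminary Reductions.}
Split $X=X^1+\dots+X^S$ into nonzero \emph{layers} with disjoint supports, and put $M_s=M(X^s)$, $N_s=N(X^s)$. Layers serve only to obtain the second expression in \eqref{eq:K}, so one may take $S=1$ on a first reading. Define $w_0=1$ and, for $i\in[n]:=\{1,\dots,n\}$ and $s\in[S]$,
\[
w_i=\frac1{2n}+\frac1{2nS}\sum_{s=1}^S\frac{\|X^s(i,:)\|_\infty}{M_s},
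\qquad
A^s=\frac Rn\diag(w_1,\dots,w_n)^{-1}[X^s,-X^s].
\]
The entries of $A^s$ are at most $\sigma_s:=2SRM_s$ in absolute value.

We use the variable $z=(u,u_*,v)\in\R^{2d\times k}\times\R\times\R^{n\times k}$, and call its index set $\cA$. The \emph{group} $\cG_0\subset\cA$ indexes $(u,u_*)$, and the group $\cG_i$ indexes row $i$ of $v$. The \emph{class} $\cI_l\subset\cA$, $l\in[k]$, indexes column $l$ of both $u$ and $v$; an extra class $\cI_0$ indexes the slack variable $u_*$. We write $z[l]$ for the vector equal to $z$ on $\cI_l$ and to zero elsewhere. A point of
\[
\cZ:=\Big\{z\in\R_+^{\cA}:\ \sum_{a\in\cG_i}z_a=w_i,\ \ 0\le i\le n\Big\}
\]
represents the feasible pair $U=R[I_d,-I_d]u$, $V_{il}=v_{il}/w_i$.

A \emph{block} is a pair $b=(l,s)$ with $0\le l\le k$ and $s\in[S]$. Let $J_b=0$ if $l=0$. Otherwise let $J_b$ act on $\cI_l$ by
\[
\big(u(:,l),\,v(:,l)\big)\mapsto\big((A^s)^\top v(:,l),\,-A^su(:,l)\big)
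\]
and vanish elsewhere. Put $J=\sum_bJ_b$. The other terms of $f$ are collected in
\[
h(z):=\ip cz+\sum_{i=0}^n\mu_i\sum_{a\in\cG_i}z_a\log(z_a/w_i).
\]
Here $\mu_0=0$, the $u$-part of $c$ is $-\frac Rn[X,-X]^\top Y$, and its $u_*$-entry is $-\lambda R$. For the hinge loss, $\mu_i=0$ and the $v$-part of $c$ has entries $Y_{il}/(nw_i)$. For the softmax loss, $\mu_i=1/(nw_i)$ for $i\ge1$ and the $v$-part of $c$ is zero.

\begin{proposition}
\label{pr:lift}
If $z\in\cZ$ represents $(U,V)$, then
\[
\Gap(U,V)\le\gap(z):=\max_{z'\in\cZ}\{h(z)-h(z')-\ip{Jz}{z'}\}.
\]
\end{proposition}

See Appendix~\ref{app:deferred} for the proof. The convergence analysis uses only the following properties.
\begin{itemize}
\item[(P1)] The groups partition $\cA$, as do the classes, and every class meets $\cG_0$. The weights are positive, with $w_0=\sum_{i\ge1}w_i=1$.
\item[(P2)] For $b=(l,s)$, the matrix $J_b$ is skew-symmetric, is supported on $\cI_l\times\cI_l$, and has entries in $[-\sigma_s,\sigma_s]$, where $\sigma_s>0$.
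\item[(P3)] All $\mu_i$ are nonnegative, and $\sum_i\mu_iw_i\le1$.
\end{itemize}

\subsection{Geometry and Parameters}

We work with the entropy on $\cZ$ and describe points by their logits $\theta\in\R^\cA$. Let
\[
\psi(\theta):=\sum_{i=0}^nw_i\log\sum_{a\in\cG_i}e^{\theta_a}.
\]
Then $\nabla\psi(\theta)\in\cZ$ is the groupwise softmax of $\theta$, scaled by the weights, and $z^0:=\nabla\psi(0)$ is uniform on each group. Products, quotients and logarithms of vectors are entrywise. For vectors that are positive on a class, $D(x,y):=\sum_a(x_a\log(x_a/y_a)-x_a+y_a)$, summed over this class.

Fix the number of iterations $T\ge1$ and a failure probability $\delta\in(0,1)$. Put $\Lambda:=\log(8|\cA|T/\delta)\ge2$. Given integers $B_s\ge16\Lambda$, the \emph{epoch lengths}, define
\begin{equation}
\label{eq:params}
\omega_s:=6\sigma_s\sqrt{B_s},\qquad \Omega:=\sum_{s=1}^S\omega_s,\qquad \tau:=\frac{\min(1,\Omega)}{5T}.
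\end{equation}

\subsection{Anchored Composite Mirror Descent}

Every block $b=(l,s)$ holds an \emph{anchor} $\alpha_b$, a vector supported on $\cI_l$. It is a reference value for the shifted iterate $\wh z^t[l]$, where $\wh z^t:=z^t+z^0$. The shift keeps the logarithms below bounded. We store the reference gradient
\begin{equation}
\label{eq:g}
g=\sum_bJ_b(\alpha_b-z^0).
\end{equation}
Initially $\alpha_b=z^0[l]$, so that $g=0$ and no product with $X$ is needed.

Iteration $t$ begins with a composite mirror step along $g$, with stepsize $\gamma_t$:
\begin{equation}
\label{eq:MD}
\theta_a\gets\frac{\theta_a-\gamma_t(g_a+c_a)}{1+\gamma_t\mu_i},\qquad a\in\cG_i,\quad 0\le i\le n.
\tag{\textbf{MD}}
\end{equation}
This defines $z^t$. We then \emph{visit} one random block and change the logits of its class in two ways. A term $\xi^t$ corrects $g$ in expectation, and a term $\varphi^t$ pulls the iterate toward the anchor. Every $B_s$ visits to a block form an \emph{epoch} of this block, at the end of which its anchor is renewed. Different blocks are never synchronized.

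Algorithm~\ref{alg} gives the details. In line~\ref{ln:z}, $\vartheta^t$ may be any function of the earlier draws that meets the tolerance. This freedom is used in Sec.~\ref{sec:sublinear}.

\begin{algorithm}[t]
\caption{Mirror Descent with Classwise Anchors}
\label{alg}
\begin{algorithmic}[1]
\STATE $\theta\gets0$; \ $g\gets0$; \ $\alpha_b\gets z^0[l]$ and $Q_b\gets0$ for all blocks $b=(l,s)$
\FOR{$t=1$ \TO $T$}
\STATE $\gamma_t\gets\big(4\Omega+\sum_{b=(l,s)}\omega_s(\|\alpha_b\|_1+Q_b)\big)^{-1}$; \ perform \eqref{eq:MD}
\STATE $z^t\gets\nabla\psi(\vartheta^t)$, where $\|\vartheta^t-\theta\|_\infty\le\tau$; \ $\wh z^t\gets z^t+z^0$ \label{ln:z}
\STATE Draw $b=(l,s)$ with probability $\gamma_t\omega_sp_b$, where $p_b=\|\wh z^t[l]\|_1+\|\alpha_b\|_1+Q_b$ \label{ln:b}
\STATE $\eta\gets\wh z^t[l]-\alpha_b$; \ draw $a\in\cI_l$ with probability $|\eta_a|/\|\eta\|_1$
\STATE $\xi^t\gets\dfrac{\|\eta\|_1\sign(\eta_a)}{\omega_sp_b}\,J_b(:,a)$ \quad ($\xi^t\gets0$ if $\eta=0$)
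\STATE $\varphi^t\gets B_s^{-1}\log(\wh z^t/\alpha_b)$ on $\cI_l$, and $\varphi^t\gets0$ elsewhere
\STATE $\theta\gets\theta-\xi^t-\varphi^t$
\STATE $\rho_t\gets D(\wh z^t[l],\alpha_b)/B_s$; \ $Q_b\gets Q_b+\rho_t$
\IF{the number of visits to $b$ is a multiple of $B_s$}
\STATE $\alpha_b\gets$ the entrywise geometric mean of $\wh z^{t'}[l]$ over the last $B_s$ visits $t'$ to $b$
\STATE Update $g$ on $\cI_l$ so that \eqref{eq:g} holds
\ENDIF
\ENDFOR
\ENSURE $\bar z=\sum_t\gamma_tz^t/\sum_t\gamma_t$, and the pair $(\bar U,\bar V)$ that it represents
\end{algorithmic}
\end{algorithm}

\section{Sampling Scheme}
\label{sec:sampling}

\subsection{Adaptive Sampling of Blocks}

The probabilities in line~\ref{ln:b} sum to one because $\|\wh z^t\|_1=4$. The first two terms of $p_b$ keep $\xi^t$ bounded, and make its local norm small enough to be absorbed by the pull toward the anchor. The third term addresses difficulty (b): a block that has often been far from its anchor is sampled more often from then on. As a result, \emph{every} coordinate receives only a logarithmic amount of noise over the whole run.

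Let $\E_t$ be the expectation conditional on the first $t-1$ iterations, and let $g^t$ be the value of $g$ used in \eqref{eq:MD} at iteration $t$.

\begin{proposition}
\label{pr:var}
Under (P1)--(P2), we have $\E_t\xi^t=\gamma_t(Jz^t-g^t)$. On every run, $\|\xi^t\|_\infty\le1/16$, $\|\varphi^t\|_\infty\le1/16$, and
\begin{equation}
\label{eq:var}
\ip{z^t}{(\xi^t)^2}\le\frac{\rho_t}{18},\qquad
\ip{z^t}{(\varphi^t)^2}\le\frac{\rho_t}{8},\qquad
\max_{a\in\cA}\sum_{t=1}^T(\xi^t_a)^2\le\frac{S\Lambda}{9}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:deferred}. The price of this rule is that the stepsize shrinks when the anchors are heavy or the $Q_b$ are large. We show in Appendix~\ref{app:general} that this costs only logarithmic factors on average.

\subsection{Convergence Rate}

Renewing an anchor in layer $s$ takes $O(N_s)$ a.o.'s. To spread this cost over an epoch, we set
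\begin{equation}
\label{eq:B}
B_s=\left\lceil\frac{16\Lambda N_s}{n+d}\right\rceil.
\end{equation}
Large entries of $X$ are few, so it pays to put them in separate layers with short epochs.

\begin{proposition}
\label{pr:layers}
In $\wt O(N)$ a.o.'s one can split $X$ into $S\le2+\log_2\min(n,d)$ layers such that $\sum_sM_s\sqrt{N_s/(n+d)}\le\sqrt2\,SK$.
\end{proposition}

This too is proved in Appendix~\ref{app:deferred}. We can now state the main result.

\begin{theorem}
\label{th:main}
Consider \eqref{eq:saddle} with the hinge or the softmax loss. Run Algorithm~\ref{alg} with the layers of Proposition~\ref{pr:layers} and the epoch lengths \eqref{eq:B}. With probability at least $1-\delta$,
\[
\Gap(\bar U,\bar V)\le O(S^4\Lambda^{7/2})\,\frac{KR}{T},
\]
where $O(\cdot)$ hides an absolute constant.
\end{theorem}

\begin{proof}
Proposition~\ref{pr:lift} and Theorem~\ref{th:general} bound the gap by $1440\,S^2\Lambda^3\Omega/T$. By \eqref{eq:params}, \eqref{eq:B} and Proposition~\ref{pr:layers}, $\Omega=12SR\sum_sM_s\sqrt{B_s}=O(S^2\sqrt\Lambda\,KR)$.
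\end{proof}

\begin{rem}
The gap of a feasible pair never exceeds $2RM+\lambda R+1+\log k$. Taking $\delta$ small therefore gives a bound in expectation as well.
\end{rem}

\section{Sublinear Algorithm for the Hinge and Softmax Losses}
\label{sec:sublinear}

We now implement Algorithm~\ref{alg} without carrying out the dense step \eqref{eq:MD} explicitly.

\paragraph{Lazy Updates.}
Each group $i$ keeps a factor $E_i$ and a \emph{clock} $C_i$, initially $1$ and $0$. In place of \eqref{eq:MD} we set $E_i\gets E_i/(1+\gamma_t\mu_i)$ and then $C_i\gets C_i+\gamma_tE_i$. Between visits to its class, the logit of $a\in\cG_i$ is an affine function of the clock:
\begin{equation}
\label{eq:affine}
\theta_a=\theta_a^\circ-\kappa_a(C_i-C_a^\circ).
\end{equation}
Here $\theta_a^\circ$, $C_a^\circ$ and $\kappa_a$ are the values of $\theta_a$, $C_i$ and $(g_a+c_a+\mu_i\theta_a)/E_i$ recorded at the last \emph{reset} of $a$. A reset also records the \emph{deadline} $C_a^\circ+1/|\kappa_a|$, which is infinite if $\kappa_a=0$, and the coefficients of
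\[
P_a(x):=e^{\theta_a^\circ}\sum_{q=0}^r\frac{(-\kappa_a(x-C_a^\circ))^q}{q!}.
\]
The degree $r$ is the least integer with $2e/(r+1)!\le\tau$. Each group keeps its deadlines in a heap. It keeps its polynomials at the leaves of a balanced binary tree, in which every node stores the sum of the leaves below it. Let $F_i$ be the polynomial at the root.

All coordinates are reset at the start. After advancing the clocks, we reset the coordinates whose deadlines have passed, and define implicitly
\begin{equation}
\label{eq:zt}
z^t_a:=w_i\,\frac{P_a(C_i)}{F_i(C_i)},\qquad a\in\cG_i.
\end{equation}
At the end of the iteration we reset all coordinates of the visited class, using their new $\theta_a$ and $g_a$.

\paragraph{Sampling.}
The law in line~\ref{ln:b} is a mixture. With probability $2\Omega\gamma_t$, draw $s$ proportionally to $\omega_s$, draw a coordinate from $z^t/2$, and let $l$ be its class. To draw the coordinate, pick group $i$ with probability $w_i/2$ and descend its tree, evaluating the polynomials at $C_i$. With probability $2\Omega\gamma_t$, do the same with $z^0$, which is uniform on each group. Otherwise, draw $b$ proportionally to $\omega_s(\|\alpha_b\|_1+Q_b)$, using one more tree of partial sums. The root of this tree also gives $\gamma_t$.

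\paragraph{Tracking the Averages.}
Each group keeps moments $H_{i0},\dots,H_{ir}$, initially zero. As soon as $z^t$ is defined, we add $\gamma_tw_iC_i^q/F_i(C_i)$ to $H_{iq}$. Over a period in which $P_a$ is fixed, the sum of $\gamma_tz_a^t$ equals the inner product of the coefficients of $P_a$ with the increments of these moments. So $a$ saves the moments at each reset, and adds this inner product to its running total at the next reset or at termination.

\begin{proposition}
\label{pr:cost}
In the setting of Theorem~\ref{th:main}, this procedure is a valid implementation of Algorithm~\ref{alg}. On every run it takes $\wt O(N+(n+d)k+(n+d)T)$ a.o.'s.
\end{proposition}

The term $(n+d)k$ is the size of the output. It can be avoided by merging all rare classes into one. The columns of $\bar U$ for these classes are then zero, and those of $\bar V$ are described by one number per example. Both this and Proposition~\ref{pr:cost} are proved in Appendix~\ref{app:impl}.

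\begin{corollary}
\label{cor:total}
For either loss, any $k$ and any $\veps>0$, one can compute in $\wt O(N+(n+d)KR/\veps)$ a.o.'s a feasible pair, in the compressed form above, whose gap is at most $\veps$ with probability at least $1-\delta$. In particular, \eqref{eq:total} holds.
\end{corollary}

\begin{rem}
By the inequality of arithmetic and geometric means, \eqref{eq:total} is at most
\[
\wt O\big(nd+(n+d)\min(L,M)^2R^2/\veps^2\big).
\]
Up to logarithms, it is thus never larger than the time $\wt O(nd+nk+(n+d+k)(L+M)^2R^2/\veps^2)$ of \citet{bob} for the hinge loss.
\end{rem}

\section{Optimality in Matrix-Vector Products}
\label{sec:lower}

Suppose that $X$ is known to have entries in $[-1,1]$, and is available only through \emph{queries}. A query returns the product of $X$ or $X^\top$ with one vector. The labels are known.

\begin{theorem}
\label{th:matvec}
\begin{itemize}
\item[(i)] For either loss and any $k$, $\wt O(1+R/\veps)$ queries suffice to reach gap $\veps$ with probability at least $1-\delta$.
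\item[(ii)] Take the hinge loss with $n=d=k\ge101$, $Y=I_n$, $R=1$, $\lambda=0$ and $\veps=1/(10n)$. Suppose that a randomized algorithm makes at most $q$ queries and, for every $X\in[-1,1]^{n\times n}$, returns an $\veps$-accurate solution of \eqref{eq:erm} with probability at least $2/3$. Then $q\ge n/(150^2\log n)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:deferred}. In particular, no method with $O(1)$ queries per iteration has a rate $\wt O(T^{-\beta})$ with $\beta>1$ uniformly in the dimensions.

\section{Conclusion and Perspectives}

Giving each class its own anchor and its own sampling rate yields $\wt O(1/T)$ convergence with sublinear iterations, and a running time in which the number of classes does not appear. Several questions remain.
\begin{itemize}
\item Theorem~\ref{th:matvec} concerns queries. We do not claim that the arithmetic cost \eqref{eq:total} is optimal in $n$ and $d$.
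\item The analysis does not use the smoothness of the softmax loss. We do not know how far acceleration can be combined with a cost free of $k$.
\item Our results are theoretical. The constants and logarithmic factors are large, and we have not studied the polynomial representation in finite precision.
\end{itemize}

\appendix

\section{General Accuracy Bound for Anchored Mirror Descent}
\label{app:general}

Throughout the appendices, $\cT_b$ is the set of iterations that visit block $b=(l,s)$. For $t\in\cT_b$ we write
\[
m_t=\|\wh z^t[l]\|_1,\qquad \beta_t=\|\alpha_b\|_1,\qquad p_t=p_b,
\]
all evaluated in line~\ref{ln:b} of iteration $t$. We put $\Gamma=\sum_t\gamma_t$ and $Q=\sum_t\rho_t$, so $Q$ is the final value of $\sum_bQ_b$.

For $a\in\cG_i$ we have $0\le z_a^t\le w_i=|\cG_i|z^0_a$. Geometric means preserve entrywise bounds, so at all times
\begin{equation}
\label{eq:range}
z^0[l]\le\wh z^t[l]\le e^\Lambda z^0[l],\qquad z^0[l]\le\alpha_b\le e^\Lambda z^0[l].
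\end{equation}

\begin{theorem}
\label{th:general}
Assume (P1)--(P3), and let $B_s\ge16\Lambda$ be any integers. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\gap(\bar z)\le\frac{1440\,S^2\Lambda^3\,\Omega}{T}.
\]
\end{theorem}

\begin{proof}
\step1 We first bound the progress of one iteration. Fix $z\in\cZ$ and let $\Phi(\theta)=\psi(\theta)-\ip\theta z$. Then $\Phi\ge0$ and $\Phi(0)\le2\Lambda$. Let $\theta^{t-1}$, $\theta'$ and $\theta^t$ be the logits at the start of iteration $t$, after \eqref{eq:MD}, and at its end. Put $\chi=\xi^t+\varphi^t$ and $\zeta=\vartheta^t-\theta'$, and regard $\mu$ as a vector that is constant on groups. Then
\begin{equation}
\label{eq:move}
\theta^{t-1}-\theta^t=\gamma_t(g^t+c+\mu\theta')+\chi.
\end{equation}
Since $z^t=\nabla\psi(\theta'+\zeta)$, convexity gives
\[
\psi(\theta'+\zeta)-\psi(\theta^{t-1}+\zeta)\le\ip{z^t}{\theta'-\theta^{t-1}}.
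\]
The inequalities $\log x\le x-1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$, give
\[
\psi(\theta^t+\zeta)-\psi(\theta'+\zeta)=\sum_iw_i\log\sum_{a\in\cG_i}\frac{z_a^t}{w_i}e^{-\chi_a}
\le\ip{z^t}{\theta^t-\theta'}+\ip{z^t}{\chi^2}.
\]
By \eqref{eq:var}, $\ip{z^t}{\chi^2}\le2(\frac1{18}+\frac18)\rho_t=\frac{13}{36}\rho_t$. We add the last two displays. As $\psi$ is $2$-Lipschitz for $\|\cdot\|_\infty$, removing $\zeta$ costs at most $4\tau$, and we obtain
\begin{equation}
\label{eq:pot}
\ip{\theta^{t-1}-\theta^t}{z^t-z}\le\Phi(\theta^{t-1})-\Phi(\theta^t)+\tfrac{13}{36}\rho_t+4\tau.
\end{equation}
The gradient $\nabla h(z^t)$ differs from $c+\mu(\theta'+\zeta)$ by a vector that is constant on groups, and such a vector is orthogonal to $z^t-z$. By convexity of $h$ and (P3),
\begin{equation}
\label{eq:h}
h(z^t)-h(z)\le\ip{c+\mu\theta'}{z^t-z}+2\tau.
\end{equation}
Since $\gamma_t\le1/(4\Omega)$, we have $4\tau+2\gamma_t\tau\le1/T$.

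Let $\nu^t=\xi^t-\E_t\xi^t$. Proposition~\ref{pr:var} gives $\gamma_tg^t+\xi^t=\gamma_tJz^t+\nu^t$, and $\ip{Jz^t}{z^t}=0$ by skew-symmetry. Combine \eqref{eq:move}--\eqref{eq:h} and sum over $t$. On every run and for all $z\in\cZ$,
\begin{equation}
\label{eq:sum}
\sum_t\gamma_t\big[h(z^t)-h(z)-\ip{Jz^t}{z}\big]
\le2\Lambda+1+\tfrac{13}{36}Q+\sum_t\ip{\varphi^t}{z-z^t}+\sum_t\ip{\nu^t}{z-z^t}.
\end{equation}

\step2 Next we show that the anchors contribute $-Q$. Write $z-z^t=(z+z^0)-\wh z^t$. Each coordinate belongs to $S$ blocks, so Lemma~\ref{lem:anchor} gives $\sum_t\varphi^t_a\le S\Lambda$ for all $a$. Hence $\sum_t\ip{\varphi^t}{z+z^0}\le4S\Lambda$. For $t\in\cT_b$, the definition of $D$ gives $\ip{\varphi^t}{\wh z^t}=\rho_t+(m_t-\beta_t)/B_s$. By Lemma~\ref{lem:anchor}, the last terms have a nonnegative sum over $\cT_b$. Therefore
\begin{equation}
\label{eq:anch}
\sum_t\ip{\varphi^t}{z-z^t}\le4S\Lambda-Q.
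\end{equation}

\step3 We turn to the noise. Call iteration $t$ \emph{regular} if $\beta_t\le e\,m_t$. Apply Lemma~\ref{lem:mart} to each of the sequences
\[
\xi^t_a\quad(a\in\cA),\qquad -\ip{\xi^t}{z^t},\qquad \tfrac12\mathbf 1\{t\text{ is regular}\}.
\]
All of them are bounded by $1/2$. With probability at least $1-(|\cA|+2)e^{-\Lambda}\ge1-\delta$ all the conclusions hold, and we work on this event from now on.

By \eqref{eq:var}, $\sum_t\nu^t_a\le\Lambda+S\Lambda/9$ for every $a$. Thus $\sum_t\ip{\nu^t}{z}\le2\Lambda+2S\Lambda/9$ for all $z\in\cZ$ simultaneously. The point $z^t$ is determined by the first $t-1$ iterations, and $\ip{\xi^t}{z^t}^2\le2\ip{z^t}{(\xi^t)^2}\le\rho_t/9$ by Cauchy--Schwarz. Thus $-\sum_t\ip{\nu^t}{z^t}\le Q/9+\Lambda$.

Insert these bounds and \eqref{eq:anch} into \eqref{eq:sum}, apply Jensen's inequality to $h$, and maximize over $z$. Since $\frac{13}{36}+\frac19<\frac12$,
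\begin{equation}
\label{eq:key}
\Gamma\gap(\bar z)+\frac Q2\le5\Lambda+1+\Big(4+\frac29\Big)S\Lambda\le10\,S\Lambda.
\end{equation}
Taking $z'=\bar z$ in the definition of $\gap(\bar z)$ shows that it is nonnegative. Hence $Q\le20\,S\Lambda$.

\step4 It remains to bound $\Gamma$ from below. Let $T_+$ be the number of regular iterations. By \eqref{eq:range}, $\log(m_t/\beta_t)\le\Lambda$ for all $t$, and $\log(m_t/\beta_t)<-1$ if $t$ is not regular. Lemma~\ref{lem:anchor} gives
\[
0\le\sum_t\log(m_t/\beta_t)\le\Lambda T_+-(T-T_+),
\]
so $T_+\ge T/(1+\Lambda)\ge2T/(3\Lambda)$. On the other hand, the conditional probability that iteration $t$ is regular is at most
\[
\gamma_t\sum_{b=(l,s)}\omega_s\big((1+e)\|\wh z^t[l]\|_1+Q_b\big)\le\gamma_t\Omega(15+Q)\le28\,S\Lambda\Omega\gamma_t.
\]
The last sequence of $\boldsymbol{3^o}$ therefore yields $T_+/2-14\,S\Lambda\Omega\Gamma\le T_+/4+\Lambda$, that is,
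\[
T_+\le56\,S\Lambda\Omega\Gamma+4\Lambda.
\]
If $T\ge24\Lambda^2$, then $T_+-4\Lambda\ge T/(2\Lambda)$, and so $\Gamma\ge T/(112\,S\Lambda^2\Omega)$. Otherwise $\Gamma\ge\gamma_1=1/(6\Omega)\ge T/(144\Lambda^2\Omega)$. In both cases $\Gamma\ge T/(144\,S\Lambda^2\Omega)$, and \eqref{eq:key} completes the proof.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}
\label{lem:anchor}
On every run and for every block $b$,
\[
\sum_{t\in\cT_b}\varphi_a^t\le\Lambda\quad(a\in\cA),\qquad
\sum_{t\in\cT_b}(m_t-\beta_t)\ge0,\qquad
\sum_{t\in\cT_b}\log\frac{m_t}{\beta_t}\ge0.
\]
\end{lemma}

\begin{proof}
Let $b=(l,s)$ and $B=B_s$. Let $\alpha^0=z^0[l],\alpha^1,\dots,\alpha^E$ be the successive anchors of $b$, and let $\cT'$ be the set of the $j<B$ visits after the last complete epoch. On $\cI_l$, the sum of $\varphi^t$ over epoch $q$ equals $\log(\alpha^q/\alpha^{q-1})$. Hence, on $\cI_l$,
\[
\sum_{t\in\cT_b}\varphi^t=\Big(1-\frac jB\Big)\log\frac{\alpha^E}{\alpha^0}+\frac1B\sum_{t\in\cT'}\log\frac{\wh z^t}{\alpha^0},
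\]
which is at most $\Lambda$ by \eqref{eq:range}. Outside $\cI_l$ the sum is zero.

Now let $F$ be $\|\cdot\|_1$ or $\log\|\cdot\|_1$. Both are increasing in a positive vector and convex in its logarithm. By Jensen's inequality, the sum of $F(\wh z^t[l])-F(\alpha^{q-1})$ over epoch $q$ is at least $B(F(\alpha^q)-F(\alpha^{q-1}))$. By \eqref{eq:range}, each visit in $\cT'$ contributes at least $F(\alpha^0)-F(\alpha^E)$. The total is at least $(B-j)(F(\alpha^E)-F(\alpha^0))\ge0$.
\end{proof}

\begin{lemma}
\label{lem:scalar}
For scalars $x,y>0$,
\[
(x-y)^2\le2(x+y)D(x,y),\qquad x\log^2(x/y)\le\big(2+|\log(x/y)|\big)D(x,y).
\]
\end{lemma}

\begin{proof}
By Taylor's formula, $D(x,y)=(x-y)^2/(2x')$ for some $x'$ between $x$ and $y$. This gives the first claim. With $q=\log(x/y)$, the second reads $q^2\le(2+|q|)(q-1+e^{-q})$. For $q\le0$ it follows from $q-1+e^{-q}\ge q^2/2$. For $q\ge0$, the right side minus the left is $q-2+(2+q)e^{-q}$. This vanishes at $0$ and has derivative $1-(1+q)e^{-q}\ge0$.
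\end{proof}

The next lemma is standard. The scalar inequality behind it appears in \citet{cms}.

\begin{lemma}
\label{lem:mart}
Let $Z_t$ be determined by the first $t$ iterations, with $|Z_t|\le1/2$. With probability at least $1-e^{-\Lambda}$, we have $\sum_{t=1}^T(Z_t-\E_tZ_t)\le\sum_{t=1}^TZ_t^2+\Lambda$.
\end{lemma}

\begin{proof}
For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$. Hence $\E_te^{Z_t-Z_t^2}\le1+\E_tZ_t\le e^{\E_tZ_t}$. It follows that $\exp\sum_t(Z_t-\E_tZ_t-Z_t^2)$ has mean at most one, and Markov's inequality applies.
\end{proof}

\section{Deferred Proofs}
\label{app:deferred}

\subsection{Proof of Proposition~\ref{pr:lift}}

Define $\wh f$ on $\cZ$ as $f(U,V)$ with $\|U\|_1$ replaced by $R(1-u_*)$. Then $\wh f\ge f$, and every $U\in\cU$ has a representation with equality, given by its positive and negative parts. So $\Gap(U,V)$ is at most the duality gap of $\wh f$ at $z$. Up to an additive constant,
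\[
\wh f=\sum_s\tr[v^\top A^su]+h_0(u,u_*)-h_1(v),
\]
where $h=h_0+h_1$ is the splitting of $h$ between the two players. The duality gap of this function at $z$ is $\gap(z)$. \qed

\subsection{Proof of Proposition~\ref{pr:var}}

\step1 Given the block $b$, the mean of $\xi^t$ is $J_b(\wh z^t-\alpha_b)/(\omega_sp_b)$. Averaging over $b$ and using \eqref{eq:g},
\[
\E_t\xi^t=\gamma_t\sum_bJ_b(z^t+z^0-\alpha_b)=\gamma_t(Jz^t-g^t).
\]

\step2 Let $t\in\cT_b$ and $B=B_s\ge32$. By (P2), $\|\xi^t\|_\infty\le\|\eta\|_1/(6\sqrt B\,p_t)$. This is less than $1/16$, because $\|\eta\|_1\le m_t+\beta_t\le p_t$. Lemma~\ref{lem:scalar} and Cauchy--Schwarz give $\|\eta\|_1^2\le2(m_t+\beta_t)B\rho_t$. Hence
\begin{equation}
\label{eq:xi}
\|\xi^t\|_\infty^2\le\frac{\rho_t}{18\,p_t}.
\end{equation}
The vector $\xi^t$ is supported on $\cI_l$, and $\|z^t[l]\|_1\le p_t$. This proves the first bound in \eqref{eq:var}.

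By \eqref{eq:range}, $|\log(\wh z^t/\alpha_b)|\le\Lambda$ on $\cI_l$, so $\|\varphi^t\|_\infty\le\Lambda/B\le1/16$. Since $z^t\le\wh z^t$, Lemma~\ref{lem:scalar} gives $\ip{z^t}{(\varphi^t)^2}\le(2+\Lambda)\rho_t/B\le\rho_t/8$.

\step3 For the last bound we use a logarithmic telescoping sum, as in \citet{hak}. We have $m_t\le4$. Also $\beta_t\le4$, since a geometric mean is at most the arithmetic mean. Therefore
\[
\rho_t\le\frac{\Lambda m_t+\beta_t}{B}\le\frac{m_t+\beta_t}{16}\le\min(1,p_t).
\]
As $\cI_l$ meets $\cG_0$, we have $p_t\ge|\cA|^{-1}+Q_b$, with $Q_b$ taken before the visit. Using $\min(1,x)\le2\log(1+x)$ for $x\ge0$, we get
\[
\frac{\rho_t}{p_t}\le2\log\frac{|\cA|^{-1}+Q_b+\rho_t}{|\cA|^{-1}+Q_b},
\qquad\text{and hence}\qquad
\sum_{t\in\cT_b}\frac{\rho_t}{p_t}\le2\log(1+|\cA|T)\le2\Lambda.
\]
Each coordinate belongs to $S$ blocks, so \eqref{eq:xi} gives $\sum_t(\xi_a^t)^2\le S\Lambda/9$. \qed

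\subsection{Proof of Proposition~\ref{pr:layers}}

If the first expression in \eqref{eq:K} is the smaller one, take $S=1$. Otherwise sort the nonzero entries of $X$ by decreasing absolute value. Layer $1$ takes the ranks up to $n+d$. Layer $s\ge2$ takes the ranks in $(2^{s-2}(n+d),\,2^{s-1}(n+d)]$, as long as entries remain. The bound on $S$ follows from $\nnz(X)\le nd$.

We have $M_1\le M$ and $N_1\le2(n+d)$. For $s\ge2$,
\[
M_s\le\max_{i,j}|X^s_{ij}|\le\frac{\|X\|_{\mathrm F}}{\sqrt{2^{s-2}(n+d)}},\qquad N_s\le2^{s-1}(n+d).
\]
So every term $M_s\sqrt{N_s/(n+d)}$ is at most $\sqrt2\,K$. \qed

\subsection{Proof of Theorem~\ref{th:matvec}}

\step1 For (i), merge the rare classes as in Appendix~\ref{app:impl}, with $\|x_i\|_\infty$ and $M$ replaced by their upper bound $1$. This needs no queries and leaves $O(1+R/\veps)$ classes. Computing $c$ takes one query for each of them. Take $S=1$, $w_i=1/n$ for $i\ge1$, $\sigma_1=R$ and $B_1=\lceil16\Lambda\rceil$. Then (P1)--(P3) hold, and an iteration makes at most three queries. By Theorem~\ref{th:general}, $\wt O(1+R/\veps)$ iterations suffice.

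\step2 For (ii), let $\varsigma=1/(150\sqrt{\log n})$. Let $\Xi$ have independent standard Gaussian entries, let $(i_*,j_*)$ be uniform on $[n]^2$, and put
\[
X=\tfrac12\mathbf 1\mathbf 1^\top+\varsigma\,\Xi-e_{i_*}e_{j_*}^\top,
\]
where $e_i$ are the standard basis vectors. With probability at least $1-2n^{-5/2}$, all entries of $\varsigma\Xi$ lie in $[-0.02,0.02]$. Suppose that they do, so that $X\in[-1,1]^{n\times n}$.

The classifier $-e_{j_*}e_{i_*}^\top$ has loss at most $0.52$ on example $i_*$ and loss $1$ on the others. So an $\veps$-accurate $U$ has risk at most $1-0.38/n$. On the other hand, taking $V$ uniform off the diagonal shows that the risk of $U$ is at least
\[
1+\frac1n\sum_{j,l}U_{jl}\Big[\frac1{n-1}\sum_{i\ne l}X_{ij}-X_{lj}\Big].
\]
The bracket has absolute value at most $1.04$ for $(j,l)=(j_*,i_*)$, and at most $0.04+1/(n-1)\le0.05$ otherwise. The risk is thus at least $1-(0.05+|U_{j_*i_*}|)/n$, which forces $|U_{j_*i_*}|\ge0.33$. A feasible $U$ has at most three such entries. So the algorithm, stopped after $q$ queries, yields a list of at most three pairs that contains $(i_*,j_*)$ with probability at least $\frac23(1-2n^{-5/2})\ge0.6$.

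\step3 We finish with a standard change of measure. Let $\mathbb P_{ij}$ be the law of the random seed and the answers when $(i_*,j_*)=(i,j)$. Let $\mathbb P_0$ be their law when the term $e_{i_*}e_{j_*}^\top$ is absent. The answers consist of at most $qn$ adaptively chosen linear measurements of $X$. Orthonormalize them in order and discard the redundant ones, to obtain measurements $\ip{W^m}{X}$ with $\|W^m\|_{\mathrm F}=1$.

Given the past, each measurement is Gaussian with variance $\varsigma^2$, and its means under $\mathbb P_0$ and $\mathbb P_{ij}$ differ by $W^m_{ij}$. By the chain rule for relative entropy,
\[
\frac1{n^2}\sum_{i,j}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{ij})
=\frac1{n^2}\,\E_{\mathbb P_0}\sum_m\frac{\|W^m\|_{\mathrm F}^2}{2\varsigma^2}\le\frac{q}{2\varsigma^2n}.
\]
Under $\mathbb P_0$, the list contains an independent uniform pair with probability at most $3/n^2\le0.1$. Pinsker's and Jensen's inequalities now give $0.6\le0.1+\sqrt{q/(4\varsigma^2n)}$, that is, $q\ge\varsigma^2n$. \qed

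\section{Correctness and Cost of the Sublinear Implementation}
\label{app:impl}

\subsection{Proof of Proposition~\ref{pr:cost}}

\step1 We begin with correctness. Step \eqref{eq:MD} divides $g_a+c_a+\mu_i\theta_a$ by $1+\gamma_t\mu_i$, so it preserves the ratio $\kappa_a$ of this quantity to $E_i$. It changes $\theta_a$ by $-\gamma_tE_i\kappa_a$, with the new value of $E_i$. This proves \eqref{eq:affine}.

When $z^t$ is defined, no deadline has passed, so $|\kappa_a(C_i-C_a^\circ)|\le1$ for all $a$. The Lagrange remainder gives $|P_a(C_i)e^{-\theta_a}-1|\le e/(r+1)!\le\tau/2$. Hence $P_a(C_i)>0$, and $\vartheta_a^t:=\log P_a(C_i)$ satisfies $|\vartheta^t_a-\theta_a|\le\tau$. So \eqref{eq:zt} is an admissible choice in line~\ref{ln:z}. The sampling and averaging procedures are exact for this $z^t$.

\step2 Since $\Omega\ge R\sum_sM_s\ge RM$, we have $r=\wt O(1)$. A reset takes $O(r^2+r\log|\cA|)=\wt O(1)$ a.o.'s. As $Y$ has one nonzero entry per row, $c$ can be computed in $O(N+(n+d)k)$ a.o.'s. Initialization and output thus take $\wt O(N+(n+d)k)$.

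An iteration updates $n+1$ clocks and sets of moments, inspects the top of each heap, and draws a block. It reads one row or column of $A^s$, and processes the at most $n+2d$ coordinates of one class. This includes the running sum of logarithms that defines the next anchor. All of this takes $\wt O(n+d)$ a.o.'s. Renewing an anchor and updating $g$ takes $O(N_s)$ a.o.'s once per $B_s$ visits to a block, which is $O(n+d)$ per visit by \eqref{eq:B}.

\step3 It remains to count the resets caused by deadlines. Call a coordinate \emph{exceptional} if it lies in $\cI_0$, or if it is a coordinate $(i,l)$ of $v$ with $Y_{il}=1$. There are $O(n)$ of these, and each passes its deadline at most once per iteration.

Any other coordinate $a$ passes its deadline only after the steps \eqref{eq:MD} have moved $\theta_a$ by more than one since its last reset. View \eqref{eq:MD} as a shift by $-\gamma_t(g^t_a+c_a)$ followed by a contraction toward zero. A contraction lowers $|\theta_a|$ by exactly the distance moved, and $\theta_a$ starts at zero. So the total length of the contractions is at most that of all other moves. The number of deadlines passed by $a$ is therefore at most
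\begin{equation}
\label{eq:tv}
\sum_t\big(2\gamma_t|g_a^t|+2\gamma_t|c_a|+|\xi^t_a+\varphi_a^t|\big).
\end{equation}
We sum this over the non-exceptional coordinates. Since $0\le\alpha_b-z^0[l]\le\alpha_b$ and $\sigma_s\le\omega_s$,
\[
\gamma_t\|g^t\|_1\le\gamma_t(n+2d)\sum_{b=(l,s)}\sigma_s\|\alpha_b\|_1\le n+2d.
\]
The non-exceptional entries of $c$ have $\ell_1$-norm at most $\frac{2R}n\|X^\top Y\|_1\le2dRM\le2d\,\Omega\le d/\gamma_t$. Finally, $\|\xi^t+\varphi^t\|_1\le n+2d$. The sum of \eqref{eq:tv} is thus $O((n+d)T)$. \qed

\subsection{Merging the Rare Classes: Proof of Corollary~\ref{cor:total}}

Let $\pi_l=\frac1n\sum_iY_{il}\|x_i\|_\infty$, so that $\sum_l\pi_l=M$. Let $\cR$ be the set of \emph{rare} classes, those with $\pi_l\le\veps/(4R)$. At most $4RM/\veps$ classes are not rare, and they can be listed in $\wt O(N)$ a.o.'s by sorting the labels. If $|\cR|<1+4RM/\veps$, then $k\le1+8RM/\veps$. Since $M\le K$, the claim then follows from Theorem~\ref{th:main} and Proposition~\ref{pr:cost}. So assume $|\cR|\ge1+4RM/\veps$.

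\step1 Let $\cU'$ consist of the $U\in\cU$ whose rare columns vanish. Put $\cR_i=\cR$ for the softmax loss, and $\cR_i=\{l\in\cR:Y_{il}=0\}$ for the hinge loss. Let $\cV'$ consist of the $V\in\cV$ whose row $i$ is constant on $\cR_i$ and zero on $\cR\setminus\cR_i$, for every $i$.

For $U\in\cU'$, the maximum of $f(U,\cdot)$ over $\cV$ is attained in $\cV'$. Indeed, the bilinear term does not involve the rare columns of $V$, and the prescribed shape minimizes $\ff$ for a given total mass on $\cR$. For $V\in\cV'$ and $l\in\cR$,
\[
\frac1n\big\|X^\top(V(:,l)-Y(:,l))\big\|_\infty\le\frac{M}{|\cR|-1}+\pi_l\le\frac{\veps}{2R}.
\]
So setting the rare columns of any $U\in\cU$ to zero raises $f(U,V)$ by at most $\veps/2$. Hence a pair with gap $\veps/2$ on $\cU'\times\cV'$ has gap at most $\veps$ on $\cU\times\cV$.

\step2 The restricted problem has the form described in Sec.~\ref{sec:md}. Delete the rare classes, and add to each group $\cG_i$, $i\ge1$, one coordinate $a$ for the total mass on $\cR$. Put it in $\cI_0$, with $c_a=0$ for the hinge loss and $c_a=-\mu_i\log|\cR|$ for the softmax loss. Properties (P1)--(P3) hold and $|\cI_0|=n+1$. So the proofs of Proposition~\ref{pr:lift}, Theorem~\ref{th:main} and Proposition~\ref{pr:cost} apply unchanged, now with at most $4RM/\veps$ classes besides $\cI_0$. Taking $T=\wt O(1+KR/\veps)$ gives the stated cost.

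Finally, \eqref{eq:total} follows from \eqref{eq:K}, from $K\le2L\sqrt{\min(n,d)}$, and from $(n+d)\min(n,d)\le2nd$. \qed

\end{document}
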